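\documentclass[aps,pre,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\TC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Qo}{Q_{\rm out}}

\begin{document}

\title{Masked diffusion on smoothed data: the output error of random-order decoding\\ and a threshold at Hilberg exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A masked diffusion model reveals the $L$ tokens of a text in random order, in $N$ parallel steps. Its error is usually bounded by the entropy production of the generation path. This is of order $L/N$ already for Markov data, so it certifies a whole text only when $N$ is of order $L$. We study the relative entropy of the output itself. The data are assumed to be soft, meaning that one token lowers the conditional probability of another by at most a factor $K$. They need not be Markov, mixing or weakly dependent. Up to logarithmic factors, we prove the following. (i) For a schedule that is uniform in the log-odds of the revealed fraction, the contribution to the usual bound from two tokens in a common block of size $d$ can be multiplied by $K\sqrt{d/N}$. (ii) If the block entropies obey Hilberg's law with exponent $\beta\le1/2$, the output error for this schedule is at most of order $LN^{\beta-3/2}$, plus four times the excess training loss. Thus $L^{2/3}$ steps suffice for hidden Markov and latent tree models whose emission probabilities are bounded below, at any correlation length. (iii) In the worst case over soft data with a given $\beta$, no schedule for the random-order sampler does better. With an ideal denoiser the number of steps needed is $L^{2/(3-2\beta)}$ for $\beta\le1/2$, and $L$ for $\beta\ge1/2$. The threshold comes from an Imry--Ma balance between the information that crosses a block boundary and the fluctuations of the random mask.
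\end{abstract}

\maketitle

Masked diffusion models (MDMs)~\cite{Austin,Sahoo,Shi} write a text by filling in blanks. A network, the denoiser, predicts every hidden token from the visible ones. The standard sampler selects a random set of hidden positions, fills them independently from these predictions, and repeats. A text of $L$ tokens then costs $N$ network evaluations, and the method saves evaluations when $N\ll L$.

There are two ways to measure what is lost by filling positions independently. The \emph{path error} $B$ compares complete histories, which record both the text and the step at which each token appeared. The \emph{output error} $\Err$ compares only the texts. One always has $\Err\le B$ for an ideal denoiser. The path error is much easier to compute, but the order of generation is discarded, and a reader sees only the output.

The general guarantees that we know of control $\Err$ through $B$~\cite{LiCai,LZ,CCL,ZhaoCai,DHW,Wainwright,SZ}. When the total and dual total correlations are extensive, they require $N$ of order $L$. Baule~\cite{Baule} identified $B$ with an entropy production and mapped generation from Markov data onto random sequential adsorption (RSA), where $B$ is a sum over pairs of tokens deposited in the same step. That solution relies on the shielding of gaps by revealed tokens, and it leaves open data with power-law correlations or hierarchical structure. Less is known about the output. Feng \emph{et al.}~\cite{Feng} gave a hidden Markov language with forbidden strings that needs linearly many steps. Averaging over orders can also help greatly, as shown for constructed families by Li, Jin and Wei~\cite{LJW}, and for fixed-count and Beta--Bernoulli laws by Wu~\cite{Wu}. Other sublinear guarantees change the sampler. They use designed orders for Markov or conditionally mixing data~\cite{Bansal,Wen,Sheriff}, or probe the denoiser to find a hidden forest~\cite{Kawata}. This leaves the question of how many steps the standard sampler needs when the correlations are extensive and long-ranged.

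Here we answer this question, up to logarithms and in the worst case, for smoothed data obeying Hilberg's law, the usual description of long-range dependence in language~\cite{Hilberg,L2M}. We first show that the entropy production of nearby depositions is mostly stored in the order and does not reach the text (Theorem~\ref{thm:main}). The proof reweights the orders without changing the distribution of any input to the denoiser, which is why it needs no mixing assumption and tolerates a learned denoiser. We then show that distant depositions contribute little when the Hilberg exponent $\beta$ is below $1/2$. A family of noisy hierarchical codes shows that both the resulting rate and the threshold are optimal for the random-order sampler, even when the schedule is tuned to the data (Theorem~\ref{thm:hilberg}).

\section{Output error and entropy production}\label{sec:setup}

Let $\mu$ be the distribution of the data $X=(X_1,\dots,X_L)$, over a vocabulary of $V\ge2$ symbols. Fix a schedule $0=p_0<p_1<\dots<p_N=1$. Give each site an independent deposition time $t_i$, uniform on $[0,1)$, and put $S(s)=\{i:t_i<s\}$. Before step $n$ the sites $S_n=S(p_n)$ are visible, and the step reveals $U_n=S_{n+1}\setminus S_n$. Let $w$ be the law of the order $\sigma=(S_0,\dots,S_N)$. With a denoiser $\mu_\theta$ the output has distribution
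\begin{equation}
\Qo(x)=\sum_\sigma w(\sigma)\prod_{n=0}^{N-1}\prod_{j\in U_n}\mu_\theta(x_j|x_{S_n}).
\end{equation}
Brackets $\av{\cdot}$ denote the average over $X\sim\mu$ and independent times. The output error, the path error and the excess training loss are
\begin{equation}
\Err=\av{\ln\frac{\mu(X)}{\Qo(X)}},\qquad
B=\av{\ln\frac{\mu(X)}{\prod_n\prod_{j\in U_n}\mu(X_j|X_{S_n})}},\qquad
\Delta_\theta=\sum_n\Big\langle\sum_{j\in U_n}z_j\Big\rangle,
\end{equation}
where $z_j=\ln[\mu(X_j|X_{S_n})/\mu_\theta(X_j|X_{S_n})]$ in step $n$. Thus $\Delta_\theta$ is the cross-entropy loss of the denoiser on randomly masked data, minus its minimum. It vanishes for the ideal denoiser, and we may assume it is finite. Jensen's inequality gives the usual bound $\Err\le B+\Delta_\theta$. Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences.

\paragraph*{The path error as a sum over pairs.}
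For a set function $F$ let $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. At $S=S(s)$ we have the Margulis--Russo identities
\begin{equation}\label{eq:russo}
\frac{d}{ds}\av{F}=\sum_i\av{\partial_iF},\qquad
s(1-s)\av{\partial_iF}=\av{F\,(\one_{i\in S}-s)}.
\end{equation}
Define the pair information
\begin{equation}
I_{ij}(s)=\av{I\big(X_i;X_j\,|\,X_{S(s)\setminus\{i,j\}}\big)}.
\end{equation}
The entropy $\mathcal H(s)=\av{H(X_{S(s)})}$ satisfies $0\le\mathcal H'\le L\ln V$ and $\mathcal H''=-2\sum_{i<j}I_{ij}$. A step from $p$ to $p'=p+h$ therefore contributes to $B$ the amount
\begin{equation}\label{eq:Bpair}
h\mathcal H'(p)-\mathcal H(p')+\mathcal H(p)=\sum_{i<j}B_{ij},\qquad
B_{ij}=\int_p^{p'}2(p'-s)I_{ij}(s)\,ds.
\end{equation}
This representation is known~\cite{LZ,CCL,Wainwright,SZ}, and $L^{-1}\sum_{i<j}I_{ij}$ is the finite-$L$ form of the thermodynamic metric of Ref.~\cite{Baule}. It shows that one step contributes at most $hL\ln V$, and that the uniform schedule has $B\le L\ln V/N$.

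\paragraph*{Reweighting the order.}
The bound $\Err\le B+\Delta_\theta$ gives the orders the same weights for every text. We can improve it by letting the weights depend on the text.

\begin{lemma}\label{lem:var}
For each step $n$ let $\rho_n(x,t)\ge0$ be a bounded weight with
\begin{equation}\label{eq:marg}
\av{\rho_n\,|\,X,S_n}=\av{\rho_n\,|\,X,S_{n+1}}=1.
\end{equation}
Then
\begin{equation}\label{eq:var}
\Err\le B+\Delta_\theta+\sum_n\Big\langle\rho_n\ln\rho_n+(\rho_n-1)\sum_{j\in U_n}\big[z_j-\ln\mu(X_j|X_{S_n})\big]\Big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ with $\mu(x)>0$. The density $\rho_n(x,\cdot)$ induces a joint law of $(S_n,S_{n+1})$. By Eq.~\eqref{eq:marg} its marginals are those of $w$. These joint laws can thus be joined into a Markov chain $R_x$ on orders. Since $w$ is a Markov chain with the same marginals, the chain rule and data processing give
\[
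\mathrm{KL}(R_x\|w)\le\sum_n\av{\rho_n\ln\rho_n\,|\,X=x}.
\]
By Jensen's inequality, $-\ln\Qo(x)$ is at most $\mathrm{KL}(R_x\|w)$ plus the $R_x$-average of $-\sum_n\sum_{j\in U_n}\ln\mu_\theta(x_j|x_{S_n})$. The $n$th term of this sum depends only on $(S_n,S_{n+1})$. Add $\ln\mu(x)$ and average over $x$.
\end{proof}

The variational principle used here is standard. Our task is to find weights that cancel most of $B$ while satisfying Eq.~\eqref{eq:marg} exactly.

\section{Soft data and approximate shielding}\label{sec:data}

\subsection{Soft data}
Let $K\ge1$. We call $\mu$ \emph{$K$-soft} if
\begin{equation}\label{eq:soft}
\mu(x_i|x_S)\,\mu(x_j|x_S)\le K\,\mu(x_i,x_j|x_S)
\end{equation}
for every set $S$, all distinct $i,j\notin S$, and all $x$ with $\mu(x_S)>0$. In the language of RSA, two particles may repel each other but have no hard core. If every token value has probability at least $\delta$ given all other tokens, then Eq.~\eqref{eq:soft} holds with $K=1/\delta$. In particular, any data become soft after passing token by token through a noisy channel with entries at least $\delta$. Softness places no restriction on the range of the correlations.

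For general data we measure the violation of Eq.~\eqref{eq:soft} by
\begin{equation}\label{eq:theta}
\Theta_{ij}(s)=\Big\langle\sum_{x_i,x_j}\big[\mu(x_i|X_T)\mu(x_j|X_T)-K\mu(x_i,x_j|X_T)\big]_+\Big\rangle,
\qquad T=S(s)\setminus\{i,j\}.
\end{equation}

\subsection{Hilberg's law}
For $d=1,2,4,\dots$, cut the sequence into consecutive blocks of size $d$, the last possibly shorter. All sums over $d$ below run over powers of two. The \emph{level} $d_{ij}$ of a pair is the smallest $d$ for which $i$ and $j$ share a block. The information lost by treating the blocks $D$ of size $d$ as independent is
\begin{equation}
\TC_d=\sum_DH(X_D)-H(X).
\end{equation}
We say that $\mu$ obeys Hilberg's law with exponent $\beta\in[0,1]$ and amplitude $A$ if
\begin{equation}\label{eq:hilberg}
\TC_d\le A\,L\,d^{\beta-1}\qquad\text{for all }d=1,2,4,\dots
\end{equation}
For a stationary source with entropy rate $h_\infty$, the classical form $H(X_1,\dots,X_d)\le h_\infty d+A'd^\beta$ implies Eq.~\eqref{eq:hilberg} with $A=2A'$. Markov data have $\beta=0$. Stationarity is not assumed below.

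\subsection{The bounds}
Put $\lambda(s)=\ln[s/(1-s)]$. For $N\ge32$, the \emph{logistic schedule} places $\lambda(p_1),\dots,\lambda(p_{N-1})$ at equal distances from $-2\ln N$ to $2\ln N$. The spacing is
\begin{equation}
\eta=\frac{4\ln N}{N-2}<\ln2 .
\end{equation}
This schedule does not depend on the data. Geometric grids of this kind appear in Refs.~\cite{CCL,Wainwright,SZ}. The first and last steps contribute at most $2L\ln V/N^2$ to $B$. Every other step has $h\le2\eta s(1-s)$ for $s\in[p,p']$. Summing over these interior steps gives
\begin{equation}\label{eq:Gamma}
\sum_{\text{steps}}B_{ij}\le4\eta\,\Gamma_{ij},\qquad \Gamma_{ij}=\int_0^1s(1-s)I_{ij}(s)\,ds.
\end{equation}
For the output error, each of these terms can be discounted according to its level.

\begin{theorem}\label{thm:main}
For any data, any denoiser, any $K\ge1$ and any $N\ge32$, the logistic schedule gives
\begin{equation}\label{eq:main}
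\Err\le4\Delta_\theta+C\eta\sum_{i<j}\Gamma_{ij}\min\big\{1,K\sqrt{\eta d_{ij}}\big\}+\eta\,\Theta+\frac{2L\ln V}{N^2},
\end{equation}
where $\Theta=\sum_{2\le d\le1/\eta}\sup_s\sum_{i<j:\,d_{ij}=d}\Theta_{ij}(s)$. For $K$-soft data $\Theta=0$.
\end{theorem}

The random order treats all sites alike. We may therefore renumber the sites in any way before forming the blocks, and the sampler need not know the numbering.

\begin{theorem}\label{thm:hilberg}
Let $0\le\beta\le1$ and $\chi=\max\{3/2-\beta,\,1\}$.

(a) Let $\mu$ be $K$-soft and obey Eq.~\eqref{eq:hilberg} with $\beta\le1/2$. For all $L$ and all $N\ge32$, the logistic schedule gives
\begin{equation}\label{eq:upper}
\Err\le4\Delta_\theta+CK(A+\ln V)(\ln N)^3\,\frac{L}{N^{\chi}} .
\end{equation}

(b) For every $\beta\in[0,1]$, $N\ge2$ and $L\ge CN$ there is a binary, $3$-soft distribution obeying Eq.~\eqref{eq:hilberg} with $A=1$ for which the following holds. With the ideal denoiser and any schedule of $N$ steps,
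\begin{equation}\label{eq:lower}
\Err\ge\Err_*=\frac{c}{\ln N}\,\frac{L}{N^{\chi}},
\end{equation}
and the total variation distance between $\mu$ and $\Qo$ is at least $1-e^{-\Err_*/2}$.
\end{theorem}

For $\beta\ge1/2$, part (b) is matched up to a logarithm by the known bound $L\ln V/N$. Hence, for fixed $K\ge3$, $A\ge1$ and $V$, the worst-case number of steps needed to reach a fixed output error with the ideal denoiser is $L^{1/\chi}$, up to logarithmic factors. The distribution in (b) depends on $N$ and is not stationary. The lower bound concerns the random-order sampler of Sec.~\ref{sec:setup}, and says nothing about samplers that choose their positions.

\section{Pairing nearby depositions}\label{sec:pairing}

The idea is visible for two sites. Let $y$ be the logarithm of the ratio between their joint probability and the product of their marginals. Revealing them together costs $y$, whose mean is the mutual information. Now multiply the weight of this coincidence by $e^{-y}$. Once the price of the reweighting is included, the cost becomes $1-e^{-y}$, and this has mean zero if no pair of values is forbidden. To do the same for many interacting pairs while keeping Eq.~\eqref{eq:marg}, we compensate each change using depositions at slightly earlier and later times.

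We take $\rho_n=1$ in the first and last steps. Fix an interior step $[p,p')$ of length $h$, write $U=S(p')\setminus S(p)$, and drop the index $n$.

\paragraph*{Time windows.}
Put
\begin{equation}
\gamma_d=\sqrt{\eta d},\qquad\kappa_d=\sqrt{\eta/d}.
\end{equation}
A level $d\ge2$, and any pair at that level, is \emph{active} if $K\gamma_d\le1/100$. If no level is active we take $\rho=1$. For active $d$ define $W_d=[s_d,s_d')$ by
\[
\lambda(s_d)=\lambda(p)-\kappa_d,\qquad\lambda(s_d')=\lambda(p')+\kappa_d .
\]
The windows are nested: $W_2\supset W_4\supset\dots\supset[p,p']$. We have $\eta\le\kappa_d/100$ and $\kappa_d\le1/200$. Moreover $ds/d\lambda=s(1-s)$, and the logarithm of this quantity is $1$-Lipschitz in $\lambda$. It thus varies by a factor of at most $2$ on $W_2$. For every $s\in W_2$ it follows that
\begin{equation}\label{eq:windows}
h\le2\eta s(1-s),\qquad |W_d|\le6\kappa_ds(1-s),\qquad
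\frac{h}{p-s_d}\le2\gamma_d,\qquad\frac{h}{s_d'-p'}\le2\gamma_d .
\end{equation}

\paragraph*{The matching.}
Go through the active levels in increasing order. At level $d$, a site is a \emph{candidate} if it is still unmatched and its time lies in $W_d$. Whenever a block of size $d$ contains exactly two candidates, one in each half, match them. This produces a set $\mathcal M$ of disjoint pairs $(i,j)$ with $i<j$. We call $i$ the left member and $j$ the right member. Removing pairs scale by scale is reminiscent of the decimation of Ma, Dasgupta and Hu~\cite{MDH}.

Suppose we move the times of matched sites, keeping each in the window of its own pair. Then $\mathcal M$ does not change. Indeed, a site matched at level $d$ stays in $W_{d'}$ for all $d'\le d$, and it is ignored at higher levels. By induction the candidates are the same at every level. Consequently:
\begin{quote}
$(*)$ Given $\mathcal M$ and the times of the unmatched sites, the times of the matched sites are independent, and each is uniform on the window of its pair.
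\end{quote}

\paragraph*{The weight.}
For an active pair at level $d$ define
\begin{equation}\label{eq:r}
y_{ij}(s)=\ln\frac{\mu(x_i,x_j|x_T)}{\mu(x_i|x_T)\mu(x_j|x_T)}\bigg|_{T=S(s)\setminus\{i,j\}},\qquad
r_{ij}=\min\big\{K,e^{-y_{ij}(s_d)}\big\}-1 .
\end{equation}
Thus $r_{ij}\in[-1,K-1]$, and it depends on the times only through the sites deposited before $W_d$ opens. Introduce two functions with integral zero,
\begin{equation}
f_d=\one_{[p,p')}-\frac{h}{p-s_d}\one_{[s_d,p)},\qquad
g_d=\one_{[p,p')}-\frac{h}{s_d'-p'}\one_{[p',s_d')},
\end{equation}
and set
\begin{equation}\label{eq:rho}
\rho=\prod_{(i,j)\in\mathcal M}(1+\tau_{ij}),\qquad
\tau_{ij}=r_{ij}\,f_{d_{ij}}(t_i)\,g_{d_{ij}}(t_j).
\end{equation}
The product $f_d(t_i)g_d(t_j)$ lies in $[-2\gamma_d,1]$, so every factor is non-negative.

\begin{lemma}\label{lem:weight}
The weight~\eqref{eq:rho} satisfies Eq.~\eqref{eq:marg}. Let $\varphi(\tau)=(1+\tau)\ln(1+\tau)-\tau$, and let $G_k$ be any integrable functions of $X$ and $S(p)$. Then
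\begin{equation}\label{eq:additive}
\av{\rho\ln\rho}=\Big\langle\sum_{(i,j)\in\mathcal M}\varphi(\tau_{ij})\Big\rangle,\qquad
\Big\langle(\rho-1)\sum_{k\in U}G_k\Big\rangle=\Big\langle\sum_{(i,j)\in\mathcal M}\tau_{ij}\one_{j\in U}G_j\Big\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $X$, on $\mathcal M$, on which right members have times at least $p$, and on the times of all other sites. This fixes $S(p)$, every $r_{ij}$ and every $f_d(t_i)$. By $(*)$, the remaining times are independent and uniform on intervals $[p,s_d')$, on which $g_d$ has mean zero. A right member with time below $p$ has $g_d=0$. So the $\tau_{ij}$ are conditionally independent with mean zero. This gives $\av{\rho\,|\,X,S(p)}=1$ and the first identity. It also gives the second, because $\one_{k\in U}$ is fixed by the conditioning unless $k$ is a right member.

For the other marginal, condition on $X$, on $\mathcal M$, on which left members have times below $p'$, and on the times of all other sites. This fixes $S(p')$. A pair whose left time is at least $p'$ has factor $1$. The remaining left times are independent and uniform on intervals $[s_d,p')$, on which $f_d$ has mean zero. Among the remaining pairs take one of highest level $d$. Its left time affects no $r$ at a level $d'\le d$, since $s_{d'}\le s_d$. This time therefore occurs only in its own factor, which integrates to $1$. Repeating the argument removes all factors.
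\end{proof}

\section{From path error to output error}\label{sec:cost}

\subsection{The cost of one pair}
By Lemma~\ref{lem:weight}, the correction in Eq.~\eqref{eq:var} is a sum over pairs. Fix an active pair $(i,j)$ at level $d$, and write $r=r_{ij}$ and $y=y_{ij}$. Let $M_{ij}$ be the event that $(i,j)$ is matched when $t_i,t_j$ are placed in $W_d$. This event depends only on the other times. We now integrate over $t_i$ and $t_j$.

The region where both times lie in $[p,p')$ has area $h^2$, and there $\tau_{ij}=r$. Elsewhere we use $\varphi(\tau)\le\tau^2$. Since $\int f_d^2$ and $\int g_d^2$ are at most $h(1+2\gamma_d)$, the pair contributes at most
\[
h^2\av{\one_{M_{ij}}\big[\varphi(r)+5\gamma_dr^2\big]}
\]
to $\av{\rho\ln\rho}$.

Next take $G_j=-\ln\mu(X_j|X_{S(p)})$ in Eq.~\eqref{eq:additive}. The condition $j\in U$ gives a factor $h$. The function $f_d$ has mass $h$ on times with $i\notin S(p)$, and mass $-h$ on times with $i\in S(p)$. The difference between the two values of $G_j$ is $y(p)$. The pair thus contributes $h^2\av{\one_{M_{ij}}\,r\,y(p)}$.

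For the term with $z_j$ we show in Appendix~\ref{app:learn} that
\begin{equation}\label{eq:learn}
\Big\langle(\rho-1)\sum_{j\in U}z_j\Big\rangle\le3\Big\langle\sum_{j\in U}z_j\Big\rangle+2h^2\sum_{\text{active }i<j}\gamma_{d_{ij}}\av{r_{ij}^2}.
\end{equation}
Over all steps, the first term on the right sums to at most $3\Delta_\theta$. Including its share of the path error, the net cost of an active pair is therefore at most
\begin{equation}\label{eq:net}
c_{ij}=B_{ij}+h^2\av{\one_{M_{ij}}\big[\varphi(r)+r\,y(p)\big]}+7\gamma_dh^2\av{r^2}.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $D$ be the block of size $d=d_{ij}$ containing an active pair. Then
\begin{equation}\label{eq:pair}
c_{ij}\le CK\gamma_dB_{ij}+CKh^2F_{ij}+h^2\Theta_{ij}(s_d),\qquad
F_{ij}=\int_{W_d}\sum_{k\notin D}\frac{I_{ik}(s)+I_{jk}(s)}{s(1-s)}\,ds .
\end{equation}
\end{lemma}

The derivation is in Appendix~\ref{app:pair}. The first term accounts for the compensation and for a third deposition inside the block. The second accounts for depositions outside the block, which change the correlation of the pair while the window is open. Both are expressed through the pair informations that make up $B$, so no further assumption on the data is needed.

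\subsection{Summing over pairs and steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:var} and the preceding computation give
\begin{equation}
\Err\le4\Delta_\theta+\frac{2L\ln V}{N^2}+\sum_{\text{interior steps}}\Big[\sum_{\text{inactive }i<j}B_{ij}+\sum_{\text{active }i<j}c_{ij}\Big].
\end{equation}
An inactive pair has $\min\{1,K\gamma_{d_{ij}}\}>1/100$. By Eq.~\eqref{eq:Gamma}, the inactive pairs and the first term of Eq.~\eqref{eq:pair} are thus bounded by the sum in Eq.~\eqref{eq:main}. The last term of Eq.~\eqref{eq:pair} sums to at most $\eta\Theta$, because $\sum h^2\le\max h\le\eta$ over the interior steps.

For the remaining term put $\Gamma_{>d}=\sum_{i<k:\,d_{ik}>d}\Gamma_{ik}$. Each site belongs to at most $d/2$ pairs of level $d$, so
\[
\sum_{i<j:\,d_{ij}=d}F_{ij}\le d\int_{W_d}\sum_{i<k:\,d_{ik}>d}\frac{I_{ik}(s)}{s(1-s)}\,ds .
\]
A given $s$ lies in the window $W_d$ of at most $3\kappa_d/\eta$ steps. Each of these has $h^2\le4\eta^2s^2(1-s)^2$ by Eq.~\eqref{eq:windows}. As $d\kappa_d=\gamma_d$, we obtain
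\[
\sum_{\text{steps}}h^2\sum_{i<j:\,d_{ij}=d}F_{ij}\le12\,\eta\,\gamma_d\,\Gamma_{>d}.
\]
Finally, $\gamma_d$ grows geometrically with the level. Hence
\[
\sum_{\text{active }d}K\gamma_d\Gamma_{>d}\le C\sum_{i<k}\Gamma_{ik}\min\{1,K\gamma_{d_{ik}}\},
\]
which completes Eq.~\eqref{eq:main}.
\end{proof}

\section{The threshold at Hilberg exponent $1/2$}\label{sec:threshold}

\subsection{An Imry--Ma bound}
To apply Theorem~\ref{thm:main} we need the share $\Gamma_{>d}$ of the entropy production that comes from different blocks. A block of size $d$ shares information of order $d^\beta$ with the preceding text, whereas the number of its visible sites fluctuates by about $\sqrt d$. If the fluctuation is the larger of the two, the blocks cannot act in step. The same comparison underlies the rounding of first-order transitions by quenched disorder~\cite{ImryMa,AW}. Here the disorder is the mask.

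We use Hoeffding's inequality~\cite{Hoeffding} in the following form. Consider a sum of $m$ terms, each in an interval of length $b$, that are either independent or drawn without replacement from a fixed list. It exceeds its mean by $z$ with probability at most $\exp[-2z^2/(mb^2)]$.

\begin{lemma}\label{lem:im}
For any data and $d=1,2,4,\dots$,
\begin{equation}\label{eq:im}
2\,\Gamma_{>d}\le\big(1+\sqrt{d\ln d}\big)\,\TC_d+L\,d^{-3/2}\ln V .
\end{equation}
\end{lemma}

\begin{proof}
Let $F(S)=\sum_DH(X_{S\cap D})-H(X_S)$, with blocks of size $d$, and put $u(s)=\av{F(S(s))}$. Then $u(0)=0$ and $u(1)=\TC_d$. For $i\in D$,
\[
\partial_iF(S)=I\big(X_i;X_{S\setminus D}\,|\,X_{(S\cap D)\setminus\{i\}}\big)\in[0,\ln V],
\]
so $u'\ge0$. For $j\notin D$ we have $\av{\partial_j\partial_iF}=I_{ij}(s)$. Split $u''=\sum_{i\ne j}\av{\partial_j\partial_iF}$ according to whether $i$ and $j$ share a block, and apply the second identity in Eq.~\eqref{eq:russo} to the terms where they do. This gives
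\[
2s(1-s)\sum_{i<j:\,d_{ij}>d}I_{ij}(s)=s(1-s)u''(s)+\sum_i\av{Y_i\,\partial_iF},\qquad
Y_i=\sum_{j\in D\setminus\{i\}}(s-\one_{j\in S(s)}).
\]
For $d=1$ we have $Y_i=0$. For $d\ge2$ put $a=\sqrt{d\ln d}$. Hoeffding's inequality yields
\[
\av{(Y_i-a)_+}\le\frac{d}{4a}\,e^{-2a^2/d}\le d^{-3/2}.
\]
Hence $\sum_i\av{Y_i\,\partial_iF}\le a\,u'(s)+Ld^{-3/2}\ln V$. Integrate over $s$, using $\int_0^1s(1-s)u''\,ds=\int_0^1(2s-1)u'\,ds\le\TC_d$.
\end{proof}

Under Hilberg's law, $\Gamma_{>d}/L$ is thus at most of order $d^{\beta-1/2}$, up to a logarithm. This bound decays precisely when $\beta<1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:hilberg}(a)]
For each pair let $d$ be the largest power of two with $d<d_{ij}$ and $d\le1/\eta$. Then $\min\{1,K\gamma_{d_{ij}}\}\le\sqrt2K\gamma_d$. By Lemma~\ref{lem:im} and Eq.~\eqref{eq:hilberg},
\begin{align*}
\sum_{i<j}\Gamma_{ij}\min\{1,K\gamma_{d_{ij}}\}
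&\le\sqrt2K\sum_{1\le d\le1/\eta}\gamma_d\,\Gamma_{>d}
\le CKL\sqrt\eta\sum_{1\le d\le1/\eta}\Big[Ad^\beta\sqrt{\ln N}+\frac{\ln V}{d}\Big]\\
&\le CKL(A+\ln V)\,\eta^{1/2-\beta}(\ln N)^{3/2}.
\end{align*}
Insert this into Eq.~\eqref{eq:main}, with $\Theta=0$ and $\eta\le C\ln N/N$.
\end{proof}

\subsection{Data that attain the bound}
We now construct a block of $\ell$ tokens that is usually pure noise and occasionally a noisy codeword. Sequential generation enters a codeword through a sudden nucleation event. A sampler with $N\ll\ell$ steps misses most of these events. The code is hierarchical, so that the information between its parts stays small.

Let $\ell$ be a large power of two, let the tokens be $\pm1$, and put $a=100\log_2\ell$. A \emph{random code} is drawn as follows. Choose $k$ uniformly in $\{1,\dots,\ell/16\}$ and set
\begin{equation}\label{eq:kd}
k_\ell=k,\qquad k_d=\big\lceil kd/\ell+a\sqrt d\,\big\rceil\quad(d<\ell).
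\end{equation}
Each block of size $d$ has a state in $\{0,1\}^{k_d}$. The state of each proper block is a uniformly random function of the state of its parent. Each site $i$ has a further uniformly random function that turns its state into a sign. All these functions are independent. A root state $u\in\{0,1\}^k$ thus determines site states $u_i$ and a codeword $(c_i(u))_{i\le\ell}$.

To sample from a fixed code, choose $u$ uniformly and flip each $c_i(u)$ independently with probability $1/4$. Take $\ell^{10}$ independent random codes, and define
\begin{equation}\label{eq:nu}
\nu=(1-\alpha)\,\nu_0+\frac{\alpha}{\ell^{10}}\sum_{\text{codes}}\nu_{\rm code},\qquad
\alpha=\frac{c_1\,\ell^{1-\chi}}{\ln\ell},
\end{equation}
where $\nu_0$ is uniform and $c_1$ is a small absolute constant. Every single-site conditional probability of $\nu$ lies in $[1/4,3/4]$, so $\nu$ is $3$-soft.

Write $\mathrm{Aff}(P,P')=\sum_x\sqrt{P(x)P'(x)}$ for the Hellinger affinity. Let $\Psi(m',m)$ be the average of
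\[
1-\prod_{j\in U}\mathrm{Aff}\big(\nu(X_j=\cdot\,|x_S),\ \text{fair sign}\big)
\]
over $x\sim\nu_0$ and over uniformly random disjoint sets with $|S|=m'$ and $|U|=m$. It measures how far one step, started from noise, departs from producing more noise.

\begin{lemma}\label{lem:code}
There are absolute constants $c_1$ and $\ell_0$ such that, for every power of two $\ell\ge\ell_0$, we have $1/\ell\le\alpha\le1/2$ and the codes can be chosen with
\begin{equation}\label{eq:code}
\TC_d(\nu)\le\ell\,d^{\beta-1}\quad\text{for all }d,\qquad
\Psi(m',m)\le100\,\alpha\,\frac{\sqrt m}{\ell}\quad\text{for all }m',m .
\end{equation}
\end{lemma}

The derivation is in Appendix~\ref{app:code}.

\begin{proof}[Proof of Theorem~\ref{thm:hilberg}(b)]
Choose a power of two $\ell\in[C_1N,2C_1N)$, with $C_1$ a large absolute constant. Run any $N$-step schedule on $\nu$, and let $Q$ be the law of the history. Let $\av{\cdot}_0$ refer to the process with the same random order and independent fair tokens.

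The likelihood ratio $Z_n$ of the two processes after $n$ steps is a martingale under $\av{\cdot}_0$, where we regard the order as known from the start. Stop it when it first reaches $4$ or more, or at the end, and call the stopped value $Z$. Before stopping we have $\sqrt{Z_n}\le2$. Each step multiplies the conditional mean of $\sqrt{Z_n}$ by the affinity of the two step distributions. By Eq.~\eqref{eq:code} and $\sum_n\sqrt{|U_n|}\le\sqrt{N\ell}$,
\[
1-\big\langle\sqrt Z\big\rangle_0\le2\sum_n\av{\Psi(|S_n|,|U_n|)}\le200\,\alpha\sqrt{N/\ell}.
\]
This is a stopped form of the Hellinger chain rule, cf.~Ref.~\cite{Jayram}. For $Z\ge4$ we have $Z\le4(\sqrt Z-1)^2$. Since $\av{Z}_0=1$, it follows that $Q(Z\ge4)\le8(1-\langle\sqrt Z\rangle_0)$. Hence every set $\Omega$ of strings satisfies
\begin{equation}\label{eq:miss}
\Qo(\Omega)\le4\,\nu_0(\Omega)+1600\,\alpha\sqrt{N/\ell}.
\end{equation}

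Let $\Omega$ consist of the strings within Hamming distance $0.3\,\ell$ of a codeword of one of the codes. Hoeffding's inequality gives
\[
\nu_0(\Omega)\le\ell^{10}\,2^{\ell/16}e^{-0.08\ell},\qquad \nu(\Omega)\ge\alpha\,(1-e^{-\ell/200}).
\]
For $C_1$ large, $\nu(\Omega)\ge0.9\alpha$ and $\Qo(\Omega)\le\alpha/4$. Therefore
\[
1-\mathrm{Aff}(\nu,\Qo)\ge\tfrac12\Big(\sqrt{\nu(\Omega)}-\sqrt{\Qo(\Omega)}\Big)^2\ge\frac{\alpha}{10}.
\]

For $L\ge2C_1N$, let $\mu$ consist of $\lfloor L/\ell\rfloor$ independent copies of $\nu$, followed by independent fair signs. It is $3$-soft and obeys Eq.~\eqref{eq:hilberg} with $A=1$. The sampler acts independently on the copies, so
\[
\mathrm{Aff}(\mu,\Qo)\le\exp\big(-\alpha\lfloor L/\ell\rfloor/10\big)\le e^{-\Err_*/2}
\]
for a suitable $c$. The relative entropy is at least $-2\ln\mathrm{Aff}$, and the total variation distance is at least $1-\mathrm{Aff}$.
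\end{proof}

\section{Examples}\label{sec:examples}

In this section the denoiser is ideal. The upper bounds use the logistic schedule.

\paragraph*{Smoothed bigram models.}
Take a stationary Markov chain whose transition probabilities $T_{uv}$ are at least $\delta>0$, as for the English model of Ref.~\cite{Baule}. It is $\delta^{-2}$-soft, with $\beta=0$ and $A=\ln V$. Thus $\Err=O(LN^{-3/2}\ln^3N)$.

The path error is larger. Let $I_*=I(X_2;X_3|X_1,X_4)$. The conditional law of the middle pair is proportional to $T_{x_1x_2}T_{x_2x_3}T_{x_3x_4}$, so $I_*>0$ unless $T$ has rank one, that is, unless the tokens are independent. Shielding gives $I_{i,i+1}(s)\ge s^2I_*$ away from the ends. Keeping only $s\ge1/2$ in Eq.~\eqref{eq:Bpair}, we find $B\ge(L-3)I_*/(16N)$ for every schedule. For each such dependent chain, $\Err/B\to0$ as $N\to\infty$, uniformly in $L\ge4$. The thermodynamic speed limit therefore constrains the history of generation, and the text can be much more accurate than this limit suggests.

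\paragraph*{Hidden Markov models.}
Suppose there are $M$ hidden states and all emission probabilities are at least $\delta$. The transitions are arbitrary. They may depend on the position, be periodic, or mix arbitrarily slowly. At most $\ln M$ nats cross any cut, so $\TC_d\le(L/d)\ln M$, and $K=1/\delta$. An output error $\varepsilon$ is reached with
\begin{equation}\label{eq:hmm}
N\sim\Big(\frac{L\ln(MV)}{\delta\,\varepsilon}\Big)^{2/3}
\end{equation}
steps, up to logarithmic factors. No correlation length enters.

\paragraph*{Latent trees.}
Let variables with at most $M$ values form a Markov field on a tree with $n$ nodes. Let the tokens be emitted independently from distinct nodes, with probabilities at least $\delta$. This includes hierarchical models with power-law correlations~\cite{LinTegmark}.

Number the nodes by a depth-first search that visits the largest child subtree last. In any initial segment, a node adjacent to the remainder is either the last node or an ancestor at which the search entered a subtree of at most half the size. There are at most $1+\log_2n$ such nodes, and they separate the segment from the remainder. In this numbering $\beta=0$ and $A=(1+\log_2n)\ln M$. So Eq.~\eqref{eq:hmm} holds again, up to a power of $\ln n$. The tree may be unknown, and its nodes may be assigned to positions in any way. Ref.~\cite{Kawata} obtains an exponent above $2/3$ for hidden forests by probing the denoiser, under different assumptions and for the stronger criterion of an error averaged over seeds.

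\paragraph*{Hard constraints.}
Softness cannot be dropped from Theorem~\ref{thm:hilberg}(a). Let the data consist of $L/2$ independent adjacent pairs of equal fair signs, so that $\beta=0$. A pair comes out unequal with probability $\frac12\sum_n(p_{n+1}-p_n)^2\ge1/(2N)$. Hence $\Err\ge L/(4N)$ for every schedule. Such collisions, which also drive the lower bound of Ref.~\cite{Feng}, are what the term $\Theta$ in Theorem~\ref{thm:main} counts.

\section{Conclusion}

For soft data, most of the entropy produced by nearby simultaneous depositions is invisible in the generated text. Exact shielding is not needed for this cancellation. Together with Hilberg's law, it fixes the worst-case output error of the random-order sampler up to logarithms: $LN^{\beta-3/2}$ for $\beta\le1/2$, and $L/N$ above. Below the threshold, a whole sequence can be generated accurately in sublinearly many steps, with one schedule that does not depend on the data.

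Two limitations matter for natural language. The bound is linear in $K$, which can be large for lightly smoothed text over a large vocabulary. Also, Hilberg's own estimate was $\beta\approx1/2$, and several later estimates are larger; see the discussion in Ref.~\cite{L2M}. In that range Theorem~\ref{thm:hilberg}(b) shows that softness and block entropies alone cannot guarantee a polynomial gain. Theorem~\ref{thm:main} still gives one for soft data whenever $\Gamma_{>d}/L$ decays as a power of $d$. Whether it does so for real text is an empirical question.

\appendix

\section{Derivation of the pair bound, Eq.~(\ref{eq:pair})}\label{app:pair}

Fix an active pair $(i,j)$ in a block $D$ of size $d=d_{ij}$. Write $\gamma=\gamma_d$, $F=F_{ij}$ and $\bar I=B_{ij}/h^2$. By Eq.~\eqref{eq:Bpair}, $\bar I$ is a weighted average of $I_{ij}$ over $[p,p']$. All random quantities in this appendix depend only on $X$ and on the times of sites other than $i,j$. We write $\av{\cdot}_X$ for the average over $X$ at fixed times, and put
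\[
J(s)=\av{y(s)}_X=I\big(X_i;X_j\,|\,X_{S(s)\setminus\{i,j\}}\big),\qquad \av{J(s)}=I_{ij}(s).
\]

\paragraph*{Step 1: elementary inequalities.}
Let $\psi(y)=e^{-y}-1+y\ge0$. Since $\av{e^{-y(s)}}_X\le1$, we have $\av{\psi(y(s))}_X\le J(s)$. The formula $\psi(y)=\int_1^{e^{-y}}(1-1/v)\,dv$ gives $r^2\le2K\psi(y(s_d))$. Hence
\begin{equation}\label{eq:r2}
\av{r^2}_X\le2KJ(s_d).
\end{equation}
Also $\psi(y)\ge\frac13\min\{y^2,|y|\}$. Treating $|y|\le1$ and $|y|>1$ separately, we get, for any $K'\ge1$,
\begin{equation}\label{eq:young}
|vy|\le v^2+3K'\psi(y)\qquad\text{whenever }|v|\le K'.
\end{equation}

\paragraph*{Step 2: the pair is usually isolated.}
For $k\in D\setminus\{i,j\}$ put $d_k=\min\{d_{ik},d_{jk}\}\le d/2$. Let $E$ be the event that $t_k\notin W_{d_k}$ for all such $k$. Suppose that $E$ holds and $t_i,t_j\in W_d$. Below level $d$, each of $i,j$ is the only candidate in its block. At level $d$ they are the only two candidates. Thus $E\subset M_{ij}$. Moreover, on $E$ no other site of $D$ has its time in $W_d$.

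Let $s\in[s_d,p']$. Given $S(s)$, the probability that $t_k\in W_{d_k}$ is at most $|W_{d_k}|/\min\{s,1-s\}\le6\kappa_{d_k}$. At most $d'$ sites have $d_k=d'$. Hence
\begin{equation}\label{eq:isol}
\mathbb P\big(E^c\,|\,S(s)\big)\le6\sum_{2\le d'\le d/2}\gamma_{d'}\le15\gamma,
\qquad\text{and so}\qquad
\av{\one_{E^c}J(s)}\le15\gamma\,I_{ij}(s).
\end{equation}

\paragraph*{Step 3: depositions outside the block.}
Put $T=S(s_d)\setminus\{i,j\}$ and $Z(s)=S(s)\setminus(T\cup\{i,j\})$, and define
\[
\Phi=I\big(X_i,X_j;X_{Z(p')}\,|\,X_T\big).
\]
For $s\in[s_d,p']$ the chain rule gives
\[
J(s)-J(s_d)=I\big(X_j;X_{Z(s)}|X_i,X_T\big)-I\big(X_j;X_{Z(s)}|X_T\big).
\]
Both terms on the right lie in $[0,\Phi]$. So $J$ varies by at most $2\Phi$ on $[s_d,p']$.

Expand $\Phi$ by the chain rule, taking the sites of $Z(p')$ in the order of their times. On $E$ all these sites lie outside $D$. Therefore
\[
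\av{\one_E\Phi}\le\sum_{k\notin D}\int_{s_d}^{p'}\av{I(X_i;X_k|X_{S'})+I(X_j;X_k|X_i,X_{S'})}\,ds,\qquad S'=S(s)\setminus\{i,j,k\}.
\]
The first average is at most $I_{ik}(s)/(1-s)$, because $j\notin S(s)$ has probability $1-s$. Likewise the second is at most $I_{jk}(s)/s$. Hence $\av{\one_E\Phi}\le F$.

Combine this with Eq.~\eqref{eq:isol} and $15\gamma\le1/2$. For $s\in[s_d,p']$ we obtain
\begin{equation}\label{eq:compare}
I_{ij}(s)\le2\av{\one_EJ(s)}\le2\bar I+4F,\qquad
\bar I\le\av{\one_EJ(p)}+2F+15\gamma\bar I .
\end{equation}

\paragraph*{Step 4: the cancellation.}
By Eq.~\eqref{eq:r}, $\ln(1+r)\le-y(s_d)$. Thus
\begin{align}
\varphi(r)+r\,y(p)&=(1+r)\big[\ln(1+r)+y(p)\big]-r-y(p)\nonumber\\
&\le(1+r)\big[y(p)-y(s_d)\big]-r-y(p).\label{eq:cancel}
\end{align}
Write $\zeta=x_{Z(p)}$ and suppress the conditioning on $x_T$. Bayes' rule gives
\[
y(p)-y(s_d)=\ln\frac{\mu(\zeta|x_i,x_j)}{\mu(\zeta|x_i)}+\ln\frac{\mu(\zeta|x_i,x_j)}{\mu(\zeta|x_j)}-\ln\frac{\mu(\zeta|x_i,x_j)}{\mu(\zeta)}.
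\]
The factor $1+r\in[0,K]$ does not depend on $\zeta$. Averaging over $\zeta$ at fixed $x_i,x_j,x_T$ turns each logarithm into a non-negative relative entropy. We drop the third and bound $1+r$ by $K$ in the other two. After the remaining average these two become $I(X_j;X_{Z(p)}|X_i,X_T)$ and $I(X_i;X_{Z(p)}|X_j,X_T)$, each of which is at most $\Phi$.

Next, by Eq.~\eqref{eq:r},
\[
\av{-r}_X=1-\Big\langle\sum_{x_i,x_j}\min\big\{K\mu(x_i,x_j|X_T),\ \mu(x_i|X_T)\mu(x_j|X_T)\big\}\Big\rangle_X .
\]
This is non-negative, and its average over the times is $\Theta_{ij}(s_d)$. Equation~\eqref{eq:cancel} now gives
\begin{equation}\label{eq:onE}
\av{\one_E\big[\varphi(r)+r\,y(p)\big]}\le-\av{\one_EJ(p)}+2KF+\Theta_{ij}(s_d).
\end{equation}

\paragraph*{Step 5: the remaining terms.}
By $\varphi(r)\le r^2$ and Eqs.~\eqref{eq:r2} and~\eqref{eq:young},
\[
\av{\varphi(r)+r\,y(p)}_X\le4KJ(s_d)+3KJ(p).
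\]
By Eqs.~\eqref{eq:isol} and~\eqref{eq:compare}, the event $M_{ij}\setminus E$ thus contributes at most $105K\gamma(2\bar I+4F)$ to $c_{ij}/h^2$. Similarly $7\gamma\av{r^2}\le14K\gamma(2\bar I+4F)$. Add these to Eq.~\eqref{eq:onE} and to the bound on $\bar I$ in Eq.~\eqref{eq:compare}. The terms $\av{\one_EJ(p)}$ cancel, leaving
\[
\frac{c_{ij}}{h^2}\le15\gamma\bar I+(2+2K)F+119K\gamma(2\bar I+4F)+\Theta_{ij}(s_d).
\]
This proves Lemma~\ref{lem:pair}.

\section{Derivation of the learning term, Eq.~(\ref{eq:learn})}\label{app:learn}

Apply Eq.~\eqref{eq:additive} with $G_j=z_j$, take absolute values, and drop the requirement that the pair be matched. Integrating $t_j$ over $[p,p')$ gives a factor $h$. From here on, $z_j$ is evaluated at the visible set $S(p)\setminus\{j\}$.

Given this set, $t_i$ is independent of $X$ and of the other times. The conditional mean of $|f_d(t_i)|$ is
\[
\omega_i=\frac hp\ \text{ if }i\in S(p),\qquad\omega_i=\frac{h}{1-p}\ \text{ otherwise}.
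\]
Note that $\omega_i\le2\eta$ and $\av{\omega_i}=2h$. We obtain
\[
\Big\langle(\rho-1)\sum_{j\in U}z_j\Big\rangle\le h\sum_j\av{e_j|z_j|},\qquad
e_j=\sum_{i<j\text{ active}}\omega_i\,\bar r_{ij},
\]
where $\bar r_{ij}$ is the mean of $|r_{ij}|$ given $X$ and $S(p)\setminus\{i,j\}$.

If $d_*$ is the highest active level, then $e_j\le2\eta d_*K\le1$. So Eq.~\eqref{eq:young} gives $e_j|z_j|\le e_j^2+3\psi(z_j)$. Since $\av{e^{-z_j}}\le1$, we have $\av{\psi(z_j)}\le\av{z_j}$. This produces the first term of Eq.~\eqref{eq:learn}.

By the Cauchy--Schwarz inequality,
\[
e_j^2\le\Big(\sum_i\frac{\omega_i}{\gamma_{d_{ij}}}\Big)\Big(\sum_i\omega_i\gamma_{d_{ij}}\bar r_{ij}^2\Big).
\]
There are at most $d/2$ sites at level $d$ from $j$. The first factor is thus at most $\sum_{\text{active }d}\gamma_d\le1$. Finally, $\omega_i$ is independent of $\bar r_{ij}$, so $\av{e_j^2}\le2h\sum_i\gamma_{d_{ij}}\av{r_{ij}^2}$. This produces the second term.

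\section{Derivation of the code estimates, Eq.~(\ref{eq:code})}\label{app:code}

We fix $c_1$ in Step 1. We then take $\ell_0$ large enough that $1/\ell\le\alpha\le1/2$ and that the estimates below hold. The symbol $\mathbb E$ includes the average over the codes.

\paragraph*{Step 1: information between blocks.}
Fix $k$. Let $q_d$ be the probability that two given distinct states of a block of size $d$ produce the same states at all its sites. Then $q_1=0$ and $q_d\le(2^{-k_{d/2}}+q_{d/2})^2$. Equation~\eqref{eq:kd} gives $2k_{d/2}\ge k_d+2$, so $q_d\le2^{-k_d}$ by induction.

For a uniform root, the vector of site states therefore has expected collision probability at most $2\cdot2^{-k}$. Write its entropy as $k-\Delta$ bits, where $\Delta\ge0$. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives $\mathbb E\Delta\le1$. With probability at least $3/4$, the mean of $\Delta$ over the $\ell^{10}$ codes is at most $4$.

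For $d<\ell$, the tokens in the blocks of size $d$ are produced independently from the states of those blocks. These states have joint entropy at least $k-\Delta$ bits. By data processing,
\[
\TC_d(\nu_{\rm code})\le\Big(\frac\ell dk_d-k+\Delta\Big)\ln2\le\frac{(a+1)\ell}{\sqrt d}+\Delta .
\]
The component index of the mixture~\eqref{eq:nu} has entropy at most $\alpha\ln(e\ell^{10}/\alpha)\le C\alpha\ln\ell$. Conditioning on it lowers each block entropy by at most this amount, and does not raise the total entropy. With probability at least $3/4$ we thus have $\TC_d(\nu)\le C\alpha\,\ell\,d^{-1/2}\ln\ell$ for all $d<\ell$. Since $d^{1/2-\beta}\le\ell^{\chi-1}$, this is at most $\ell d^{\beta-1}$ when $c_1$ is small. For $d\ge\ell$ we have $\TC_d(\nu)=0$.

\paragraph*{Step 2: the denoiser on noise.}
Let $x,S,U$ be distributed as in the definition of $\Psi(m',m)$, with $m\ge1$. Put $\omega=\alpha\ell^{-10}$. For a root $u$ of a code define
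\[
\Lambda_D(u)=\prod_{i\in S\cap D}\Big(1+\frac{x_ic_i(u)}2\Big),
\]
and let $\Lambda(u)$ be the product over all of $S$. For $j\in U$ put
\[
v_j=\omega\sum_{\text{codes}}2^{-k}\sum_u\Lambda(u)\,c_j(u).
\]
The conditional mean of $X_j$ under $\nu$ is $v_j/2$ divided by $2^{|S|}\nu(x_S)$, and the latter is at least $1-\alpha\ge1/2$. A sign with mean $b$ has affinity at least $1-b^2$ with a fair sign. Hence $\Psi\le\bar\Psi$, where $\bar\Psi(m',m)$ is the average of $\min\{1,\sum_{j\in U}v_j^2\}$ over $x,S,U$.

The sign functions at the sites of $U$ are independent of all the $\Lambda(u)$. Average over them first. The function $\min\{1,\cdot\}$ is concave and subadditive, so
\begin{equation}\label{eq:onecode}
\mathbb E\bar\Psi\le\ell^{10}\,\mathbb E\min\Big\{1,\ \omega^24^{-k}\sum_{j\in U}\sum_{u,u'}\Lambda(u)\Lambda(u')\one_{u_j=u_j'}\Big\},
\end{equation}
where the right side involves a single code.

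We truncate this second moment, as is usual for random energy models~\cite{Derrida}. Put $\epsilon=\ell^{-20}$. Call $u$ \emph{heavy} if $\Lambda(u)>2^k/\epsilon$. Call it \emph{irregular} if it is not heavy and $\Lambda_D(u)>\epsilon2^{k_{|D|}}$ for some proper block $D$. Otherwise call it \emph{regular}. For fixed $j$, the double sum in Eq.~\eqref{eq:onecode} is a sum of squares, one for each state of site $j$. Splitting each square into regular and irregular parts, we bound the minimum by
\begin{equation}\label{eq:four}
\one_{\text{some root is heavy}}
+\sum_{u\text{ irregular}}b_u
+2\omega^24^{-k}\sum_{j\in U}\sum_{\substack{u\ne u'\\ \text{regular}}}\Lambda(u)\Lambda(u')\one_{u_j=u_j'}
+\sum_u\min\{1,b_u^2\},
\end{equation}
where $b_u=\sqrt{2m}\,\omega\,2^{-k}\Lambda(u)$.

\paragraph*{Step 3: the first three terms.}
Fix $k$. Since $\mathbb E\Lambda(u)=1$, Markov's inequality shows that a heavy root exists with probability at most $\epsilon$.

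For a fixed root $u$, tilt the measure by $\Lambda(u)$. The set $S$ remains uniform, and the products $x_ic_i(u)$ with $i\in S$ become independent signs of mean $1/2$. The variables
\[
\xi_i=\one_{i\in S}\log_2\big(1+x_ic_i(u)/2\big)\in[-1,1]
\]
are then exchangeable, and their joint law does not depend on $k$ or $u$. If $u$ is irregular because of a block $D$ of size $d$, then
\[
\sum_{i\in D}\xi_i-\frac d\ell\sum_{i=1}^\ell\xi_i>k_d-\frac{kd}\ell-2\log_2\frac1\epsilon\ge\frac{a\sqrt d}{2}.
\]
Condition on the multiset of values $\xi_i$. By Hoeffding's inequality for sampling without replacement, this event has tilted probability at most $e^{-a^2/8}$. There are fewer than $2\ell$ blocks, and $2\ell e^{-a^2/8}\le\epsilon$. The second term of Eq.~\eqref{eq:four} thus has mean at most $\sqrt{2\ell}\,\epsilon$.

For $u\ne u'$, let $\mathcal D$ be the family of maximal blocks to which the two roots assign the same state. If $u_j=u_j'$ then $\mathcal D$ is not empty. The parent of each block in $\mathcal D$ receives two different states. Exposing the random functions from the root downwards, we see that a given family occurs with probability at most $\prod_{D\in\mathcal D}2^{-k_{|D|}}$. If $u'$ is regular, then
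\[
\Lambda(u)\Lambda(u')\le\prod_{D\in\mathcal D}\big(\epsilon2^{k_{|D|}}\big)\times\Lambda(u)\prod_{i\in S\setminus\bigcup\mathcal D}\Big(1+\frac{x_ic_i(u')}2\Big).
\]
Given all the states, the expression after the multiplication sign has mean $1$, because outside $\mathcal D$ the signs $c_i(u)$ and $c_i(u')$ are independent and fair. Summing over non-empty families gives at most $(1+\epsilon)^{2\ell}-1\le4\ell\epsilon$. The third term of Eq.~\eqref{eq:four} thus has mean at most $8\ell^2\epsilon$.

\paragraph*{Step 4: the last term.}
Write $\min\{1,b_u^2\}=b_u\min\{b_u,1/b_u\}$. The mean of the last term in Eq.~\eqref{eq:four} is then $\sqrt{2m}\,\omega$ times the tilted mean of $\min\{b_u,1/b_u\}$. Under the tilted measure, $\Lambda(u)$ is independent of $k$. At fixed $\Lambda(u)$, increasing $k$ by one halves $b_u$, so $\sum_k\min\{b_u,1/b_u\}\le4$. Since $k$ is uniform on $\ell/16$ values, the mean is at most $64\sqrt{2m}\,\omega/\ell$. Altogether,
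\begin{equation}\label{eq:meanPsi}
\mathbb E\bar\Psi(m',m)\le91\,\alpha\frac{\sqrt m}{\ell}+12\,\ell^{-8}.
\end{equation}

\paragraph*{Step 5: one choice of codes for all schedules.}
The function $\min\{1,\|v\|^2\}$ is $2$-Lipschitz. One code contributes to $(v_j)_{j\in U}$ a vector whose norm, averaged over $x$, is at most $\sqrt\ell\,\omega$. Replacing one code therefore changes $\bar\Psi$ by at most $4\ell^{1/2-10}$.

McDiarmid's inequality~\cite{McDiarmid} states that a function of $n$ independent variables, which changes by at most $b$ when one of them is replaced, exceeds its mean by $z$ with probability at most $\exp[-2z^2/(nb^2)]$. Thus $\bar\Psi(m',m)$ exceeds its mean by $\ell^{-3}$ with probability at most $e^{-\ell^3/8}$. There are at most $(\ell+1)^2$ pairs $(m',m)$. With positive probability none of these deviations occurs and the event of Step 1 holds. Since $\alpha\ge1/\ell$, Eq.~\eqref{eq:meanPsi} then gives $\Psi(m',m)\le100\,\alpha\sqrt m/\ell$ for all $m\ge1$. For $m=0$ we have $\Psi=0$. This proves Lemma~\ref{lem:code}.

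\end{document}
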